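# A Shorter Walk from 2-Norm SVM to 1-Norm SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

*A 2-norm SVM solver can be steered toward the 1-norm SVM by repeatedly re-weighting the features. The main theorem of Kujala, Aho, and Elomaa bounds from below the progress made in one iteration, for any convex error function. We prove it with one elementary chain of inequalities and one use of convexity. The idea is to measure progress with the objective in which the 1-norm is replaced by its tangent. The step size in the theorem is then determined by the slope of a chord, and no auxiliary bound has to be built or minimized. We obtain the original step size and constant under the original assumptions. A small example shows that the constant is optimal and that the standard bound for surrogate minimization falls short of it.*

## 1 Introduction

Regularization with the 1-norm is a common way to learn a linear classifier when many features are irrelevant. Given examples $(x_j,y_j)\in\mathbb R^d\times\{-1,1\}$, the 1-norm support vector machine (SVM) [14] minimizes

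$$
\mathit{Obj}(z)=\underbrace{\|z\|_1}_{\text{regularizer}}+\underbrace{E(z)}_{\text{error}}, \tag{1}
$$

where $E(z)=C\sum_j\max(0,1-y_j\,z\cdot x_j)$. The *re-weighting algorithm* (RW) attacks (1) by calling a 2-norm solver repeatedly on rescaled features.

Kujala, Aho, and Elomaa [7] showed that an iteration of RW lowers (1) by at least $c^2/2$, for an explicit step size $c$. Their result has two parts. Their Theorem 3 finds this decrease in the objective that the solver sees, and their Theorem 2 transfers it to (1). The transfer is an instance of the familiar majorization principle [6]. For Theorem 3, the only earlier proof we know is the original three-step argument.

Our contribution is a simpler proof of the whole result. Both parts follow from a single chain, (3) below, and we use no outside theorem. The ingredients are classical. The saving comes from applying convexity to a *lower* bound on (1) that differs from the solver's objective, up to a constant, by exactly a squared distance.

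Section 2 recalls the background. Section 3 gives the algorithm, the chain, and the theorems, numbered as in the full-length manuscript of [7]. Section 4 tests the bound on an example, Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Theoretical Background

Grandvalet [5] related 1-norm regularization to an adaptively weighted 2-norm, and Figueiredo [4] derived the re-weighting update as an EM algorithm. Behind these connections is the inequality

$$
|b|\le\frac{a^2+b^2}{2|a|}\qquad(a\ne0),
$$

which is tight at $b=a$. Thus a weighted 2-norm problem minimizes an upper bound on (1) that touches it at the current solution. Hunter and Li [6] develop this view for a general class of penalties. It is also standard in iteratively reweighted least squares [1, 3].

The upper bound shows that the objective never increases. To say how much it decreases, we pair it with the tangent bound $\operatorname{sign}(a)\,b\le|b|$.

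## 3 The Re-Weighting Algorithm

We write $\otimes$ for the element-wise product and $|v|$ for the element-wise absolute value. Let $u$ be the current solution, and define $v$ by $u=v\otimes|v|$. An iteration multiplies feature $i$ by $|v_i|$, and the solver finds a $w$ that minimizes the *weighted objective*

$$
\tfrac12\|w\|^2+E_v(w),\qquad\text{where } E_v(w)=E(w\otimes|v|).
$$

The next solution is $u^{\text{new}}=w\otimes|v|$. In the first iteration all weights equal one.

### 3.1 Intuition

Draw the graph of $|b|$, its tangent at $a\neq0$, and the parabola of Section 2. The graph lies between the other two, and the parabola exceeds the tangent by exactly $(b-a)^2/(2|a|)$.

Now add the error to all three. A solution that improves the true objective improves the tangent objective at least as much. The tangent objective is convex, so a step of length $c$ toward that solution gains at least a fixed multiple of $c$. Returning from the tangent to the parabola costs only $c^2/2$.

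### 3.2 Theory

The error may be any function $E:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is finite at $u$. Convexity is needed only in Section 3.2.3.

Let $S$ be the space of vectors that are zero wherever $u$ is zero. These are the vectors of the form $w\otimes|v|$. For $z\in S$ we follow [7] in writing

$$
\|z\|_u=\sum_{i:\,u_i\ne0}\frac{z_i^2}{|u_i|},
$$

although this is the square of a norm. Since $v_i^2=|u_i|$,

$$
\|u\|_u=\|v\|^2=\|u\|_1\qquad\text{and}\qquad\bigl\|\,w\otimes|v|\,\bigr\|_u\le\|w\|^2, \tag{2}
$$

with equality when $w\in S$.

For $z\in S$ define the tangent objective and the majorizing objective by

$$
L(z)=\operatorname{sign}(u)\cdot z+E(z),\qquad M(z)=\tfrac12\|u\|_u+\tfrac12\|z\|_u+E(z).
$$

In each coordinate,

$$
2u_iz_i\;\le\;2|u_iz_i|\;\le\;u_i^2+z_i^2\;=\;2u_iz_i+(z_i-u_i)^2.
$$

For the coordinates with $u_i\ne0$, divide by $2|u_i|$ and sum. Adding $E(z)$ gives

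$$
\boxed{\,L(z)\;\le\;\mathit{Obj}(z)\;\le\;M(z)\;=\;L(z)+\tfrac12\|z-u\|_u\,} \tag{3}
$$

for all $z\in S$. The two ends agree at $z=u$, so $L(u)=\mathit{Obj}(u)=M(u)$.

#### 3.2.1 Hard Margin

In the hard-margin problem only the regularizer is minimized, subject to a constraint for each example.

**Theorem 1.** *Suppose that $y_j\,w\cdot(x_j\otimes|v|)\ge1$ for all $j$ and that $\|w\|^2<\|v\|^2$. Then $u^{\text{new}}=w\otimes|v|$ satisfies $y_j\,u^{\text{new}}\cdot x_j\ge1$ for all $j$, and $\|u^{\text{new}}\|_1<\|u\|_1$.*

*Proof.* We have $u^{\text{new}}\cdot x_j=w\cdot(x_j\otimes|v|)$. By (2), and (3) with $E=0$,

$$
\|u^{\text{new}}\|_1\le\tfrac12\|v\|^2+\tfrac12\|w\|^2<\|v\|^2=\|u\|_1.\qquad\square
$$

#### 3.2.2 Soft Margin and Arbitrary Error Functions

For any error function, progress made by the solver carries over to (1).

**Theorem 2.** *For every $w$, the vector $u^{\text{new}}=w\otimes|v|$ satisfies*

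$$
\mathit{Obj}(u)-\mathit{Obj}(u^{\text{new}})\;\ge\;\Bigl(\tfrac12\|v\|^2+E_v(v)\Bigr)-\Bigl(\tfrac12\|w\|^2+E_v(w)\Bigr).
$$

*In particular, a strict decrease of the weighted objective gives a strict decrease of (1).*

The one-line proof is in Appendix A.1.

#### 3.2.3 Convex Error Gives Progress

The main theorem says that the solver can make progress whenever $S$ contains a better solution than $u$. The restriction to $S$ is also made in [7], just before the theorem. As in the proof there, the direction $h$ is oriented toward the better solution, so that $c^\star>0$.

**Theorem 3.** *Let $E$ be convex. Let $u^\star=u+c^\star h$, where $h\in S$, $\|h\|_u=1$, and $c^\star>0$. Suppose that $\mathit{Obj}(u^\star)<\mathit{Obj}(u)$, and put*

$$
\delta=-\sum_{i=1}^d\operatorname{sign}(u_i)\,h_i+\frac{E(u)-E(u^\star)}{c^\star}.
$$

*Then*

$$
\delta\ge\frac{\mathit{Obj}(u)-\mathit{Obj}(u^\star)}{c^\star}>0, \tag{4}
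$$

*and every step size $c$ with $0<c\le\min(c^\star,\delta)$ satisfies*

$$
\tfrac12\|u+ch\|_u+E(u+ch)+\tfrac12c^2\;\le\;\tfrac12\|u\|_u+E(u). \tag{5}
$$

The proof is in Appendix A.2.

To combine the theorems, take $c=\min(c^\star,\delta)$ and write $u+ch=w'\otimes|v|$ with $w'\in S$. By (2) and (5), the weighted objective at $w'$ is at least $c^2/2$ below its value at $v$. The solver's minimizer does at least as well. Theorem 2 and (4) therefore give, for one iteration of RW,

$$
\mathit{Obj}(u)-\mathit{Obj}(u^{\text{new}})\;\ge\;\tfrac12\min(c^\star,\delta)^2\;\ge\;\tfrac12\min\Bigl(c^\star,\ \frac{\mathit{Obj}(u)-\mathit{Obj}(u^\star)}{c^\star}\Bigr)^2. \tag{6}
$$

In [7] the last expression for the step size is offered as an approximation, under a condition on the signs of $h$. It is a valid lower bound for all signs, a fact already implicit in inequality (7) of that paper.

## 4 Behavior of the Bound on an Example

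Take one feature, one example with $x_1=1$ and $y_1=-1$, and $C=1$. Then $E(z)=\max(0,1+z)$. Start from $u=v=1$.

### 4.1 The Constant Is Optimal

The weighted objective is $\frac12+\frac12(w+1)^2$ for $w\ge-1$ and $\frac12w^2$ for $w\le-1$. Hence $u^{\text{new}}=-1$, and $\mathit{Obj}$ falls from $3$ to $1$.

For $u^\star=-1$ we have $h=-1$ and $c^\star=\delta=2$. The first inequality in (6) guarantees a decrease of $2$, which is exactly what occurs.

### 4.2 The Standard Surrogate Bound Is Weaker

General analyses of surrogate minimization [9, 10] start from a bound which in our notation reads

$$
\mathit{Obj}(u^{\text{new}})\le\min_{z\in S}\Bigl(\mathit{Obj}(z)+\tfrac12\|z-u\|_u\Bigr). \tag{7}
$$

In the example, the expression in parentheses equals $\frac32+z+\frac12z^2$ for $z\ge0$. For $z\le0$ it is at least $\frac32$, because $\mathit{Obj}\ge1$. Thus (7) certifies a decrease of only $\frac32$, even with the best $z$. It cannot by itself give the first inequality in (6). Using $L$ in place of $\mathit{Obj}$ on the right-hand side removes this loss.

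## 5 Related Work and Discussion

### 5.1 Related Methods

The three theorems are due to Kujala, Aho, and Elomaa [7], and each link of (3) is known. The inequality $\mathit{Obj}\le M$, and the way it yields Theorem 2, is the usual majorization argument; see Hunter and Li [6, Section 3.1]. Writing a quadratic majorizer as a tangent plus a squared distance is customary in the study of Weiszfeld's method [2, 13]. Kümmerle, Mayrink Verdun, and Stöger [8, Eq. (2)] do this for a smoothed 1-norm. In the language of convex optimization, the identity in (3) says that RW takes a proximal point step [11] on $L$ in a scaled metric.

Testing a surrogate on the segment toward a better solution is also an established technique. Nesterov [10] and Mairal [9] apply it to (7). Kümmerle et al. [8] use it to prove a linear rate for a smoothed algorithm for basis pursuit, under the null space property.

Like the result of [7], the bound (6) concerns a single iteration. It does not assert convergence to a minimizer of (1). Straszak and Vishnoi [12, Appendix A] show that unsmoothed re-weighting can miss the optimum by setting a needed coordinate to zero.

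### 5.2 Discussion on Simplicity

The shortest earlier route to the full result that we know takes Theorem 2 from majorization and Theorem 3 from [7]. That proof of Theorem 3 adds an expansion of the regularizer to a bound on the error, producing an auxiliary quadratic. It then minimizes the quadratic and proves that the minimizer is positive by distinguishing cases according to the signs of $u_i$ and $h_i$. Finally, it evaluates the regularizer and the error separately at the truncated minimizer.

We keep the expansion of a square, the tangent bound, and the one use of convexity. Once $\delta$ is recognized as the rate at which $L$ falls along a chord, the rest is unnecessary. There is no auxiliary quadratic, minimization, case distinction, or second evaluation. Nor is there a separate argument for Theorem 2, where [7] uses the Cauchy–Schwarz inequality and completes a square. The three links of (3) give, in order, the positivity of the step size, Theorem 2, and the cost $c^2/2$ of a step.

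## 6 Conclusion

The progress guarantee for re-weighting follows from placing the 1-norm between its tangent and a parabola. Applying convexity to the tangent objective gives the original step size directly, with a constant that cannot be improved. The error need not be smooth or everywhere finite, so the argument covers the hinge loss, its square, and hard constraints.

## References

[1] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2012.

[2] A. Beck and S. Sabach. Weiszfeld's method: Old and new results. *Journal of Optimization Theory and Applications*, 164:1–40, 2015.

[3] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63:1–38, 2010.

[4] M. A. T. Figueiredo. Adaptive sparseness for supervised learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25:1150–1159, 2003.

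[5] Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. In *Perspectives in Neural Computing*, volume 1, pages 201–206. Springer, 1998.

[6] D. R. Hunter and R. Li. Variable selection using MM algorithms. *Annals of Statistics*, 33(4):1617–1642, 2005.

[7] J. Kujala, T. Aho, and T. Elomaa. A walk from 2-norm SVM to 1-norm SVM. In *Proceedings of the IEEE International Conference on Data Mining*, 2009. Theorem and equation numbers refer to the full-length manuscript.

[8] C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *Advances in Neural Information Processing Systems*, volume 34, 2021. arXiv:2012.12250.

[9] J. Mairal. Optimization with first-order surrogate functions. In *Proceedings of the 30th International Conference on Machine Learning*, 2013. arXiv:1305.3120.

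[10] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

[11] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[12] D. Straszak and N. K. Vishnoi. IRLS and slime mold: Equivalence and convergence. arXiv:1601.02712, 2016.

[13] H. Voss and U. Eckhardt. Linear convergence of generalized Weiszfeld's method. *Computing*, 25:243–251, 1980.

[14] J. Zhu, S. Rosset, T. Hastie, and R. Tibshirani. 1-norm support vector machines. In *Advances in Neural Information Processing Systems*, volume 16, 2004.

## A Proofs

Both proofs use the chain (3) and its consequence $L(u)=\mathit{Obj}(u)=M(u)$.

### A.1 Proof of Theorem 2

By (3) and (2),

$$
\mathit{Obj}(u^{\text{new}})\le M(u^{\text{new}})\le\tfrac12\|v\|^2+\tfrac12\|w\|^2+E_v(w).
$$

Subtract this from $\mathit{Obj}(u)=\|v\|^2+E_v(v)$. $\square$

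### A.2 Proof of Theorem 3

By the definition of $\delta$ and by (3),

$$
c^\star\delta=L(u)-L(u^\star)\ge\mathit{Obj}(u)-\mathit{Obj}(u^\star)>0,
$$

which is (4). The convex function $L$ lies below its chord from $u$ to $u^\star$, and this chord has slope $-\delta$. Hence, for $0<c\le\min(c^\star,\delta)$,

$$
M(u+ch)\overset{(3)}{=}L(u+ch)+\tfrac12c^2\;\overset{c\le c^\star}{\le}\;L(u)-c\delta+\tfrac12c^2\;\overset{c\le\delta}{\le}\;M(u)-\tfrac12c^2.
$$

Cancelling the constant $\frac12\|u\|_u$ in $M$ gives (5). $\square$
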